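# THE SCALED NEWTON METHOD FOR VARIATIONAL INCLUSIONS: EVERY OPEN SET OF PARAMETERS CONTAINING 1 IS A CONVERGENCE SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Aubin continuity, Newton's method for a variational inclusion still converges locally if the derivative is multiplied by a constant $h$ close to 1. We determine what the set of all such admissible $h$ can be. Consider finite-dimensional inclusions whose single-valued part is linear, whose set-valued part has a finite union of polyhedral cones as its graph, and whose subproblems have single-valued Lipschitz solution maps for every real $h$. No monotonicity is assumed. The sets that occur are exactly the open sets containing 1. For rational data they are exactly the computably enumerable open sets containing 1. Dimension 150 suffices. In particular, for one fixed inclusion it is undecidable which integers $h$ give local convergence.

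*2020 Mathematics Subject Classification*: 47H04, 65K10, 49J53, 03D78.

*Key words and phrases*: Newton's method, variational inclusion, Aubin continuity, proximal point method, undecidability.

## 1. Introduction

Let $x^*$ solve the variational inclusion

$$0\in f(x)+G(x),\tag{1.1}$$

where $f$ is differentiable and $G$ is a set-valued map with closed graph. Jean-Alexis and Piétrus [7] proposed to approximate $x^*$ by the scheme

$$0\in f(y_k)+h\nabla f(y_k)(y_{k+1}-y_k)+G(y_{k+1}),\tag{1.2}$$

which is Newton's method when $h=1$. They proved local linear convergence for a Lipschitz derivative, and Argyros and Hilout [2, Theorem 3.3] treated $\omega$-conditioned derivatives. For $f(x)=Ax$ and $x^*=0$, the hypothesis of [2] is that $(hA+G)^{-1}$ is Aubin continuous at $(0,0)$ with a constant $M_h$ such that

$$M_h\,|1-h|\,\|A\|<1.\tag{1.3}$$

How far can this range of $h$ be extended? Familiar cases suggest that one need only locate the ends of an interval.

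- If $G=0$ and $A$ is invertible, the method converges exactly for $h>1/2$.
- If $A=I$ and $G$ is linear with $I+G$ invertible, it converges exactly when $2(h-1)\operatorname{Re}\varphi+|\varphi|^2>0$ for all eigenvalues $\varphi$ of $I+G$.
- If $G$ is the normal cone map of a closed convex cone and $(A+G)^{-1}$ is single-valued, a step with $h>0$ is $y\mapsto(A+G)^{-1}((1-1/h)Ay)$. By homogeneity, the admissible $h>0$ again form an interval.

We show that no such structure exists in general, even if $f$ is the identity, $G$ is polyhedral, and $(hI+G)^{-1}$ is single-valued and Lipschitz for *every* real $h$. Any open set containing 1 is the set of admissible parameters of such a problem. We also identify the sets that arise from rational data, and show that convergence becomes undecidable as soon as the bound 1 in (1.3) is raised.

For $f(x)=x$ and $h>1$, scheme (1.2) is the proximal point method for $F=f+G$ with step $1/(h-1)$. Without monotonicity, this method converges for large steps under suitable regularity; see Pennanen [11] and Aragón Artacho, Dontchev and Geoffroy [1]. Gorbunov, Taylor, Horváth and Gidel [5] give examples showing that a lower bound on the step is needed. Our result describes the whole set of admissible steps.

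Several ingredients come from the theory of computation. Blondel et al. [3, 4] proved that stability of piecewise affine maps is undecidable. The proof in [4] uses the immortality theorem of Hooper [6], whose idea of recursive self-simulation we adapt in Lemma 2.3; see also [8, 9]. The storage of stacks in real numbers goes back to Moore [10] and to Siegelmann and Sontag [13], who also store an oracle in a real coefficient.

In those works one is free to design the map that is iterated. Here a single $G$ determines the iteration maps for all $h$. Each map is defined implicitly, each must be well posed, and the dynamics must detect the value of $h$. Proposition 3.2 meets these requirements together. To our knowledge, that construction and the resulting classification are new.

We use the maximum norm on $\mathbb R^n$. We write $t^+=\max(t,0)$ and $[t]_c=\min(t^+,c)$, and apply both operations to vectors componentwise. A map is *conewise linear* if it is linear on each of finitely many closed convex polyhedral cones covering the space. Such maps are Lipschitz and positively homogeneous. They are closed under sums, compositions, minima and maxima, and they include the distance to a finite union of polyhedral cones. *Rational* means describable with rational coefficients. A set is *c.e. open* if it is the union of a computably enumerable family of open intervals with rational endpoints.

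## 2. Preliminaries and assumptions

We need four lemmas. The first is a standard degree argument (compare [12]). The other three turn membership in a closed set into the existence of an infinite orbit.

**LEMMA 2.1.** *Let $\Psi:\mathbb R^n\to\mathbb R^n$ be conewise linear, with matrices $B_i$ on $n$-dimensional cones covering $\mathbb R^n$. Suppose that $\det(I+sB_i)>0$ for all $i$ and all real $s$. Then each $\Phi_s=I+s\Psi$ is a bijection with a conewise linear inverse.*

*Proof.* The map $\Phi_s$ is injective on each cone. So its fibres are finite, and it vanishes only at 0. By homogeneity, $(\Phi_{\tau s})_{0\le\tau\le1}$ is a proper homotopy, and $\Phi_s$ has degree 1.

Every neighborhood of a point $w$ contains points whose images avoid the images of the boundaries of the cones. At all preimages of such a value the Jacobian is positive. Hence the local degree at $w$ is at least 1. The local degrees on a fibre add up to 1, so every fibre has exactly one point. The inverse is linear on the image of each cone. ∎

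A *machine* has finitely many states, registers $z_1,\dots,z_\ell\in[0,1]$, and finitely many instructions. It depends on a parameter $s>0$. An instruction leads from a specified state to a specified state and has one of three types, where $\beta\in\{0,1\}$:

- *Push $\beta$ on $z_i$*: replace $z_i$ by $(z_i+2\beta)/3$.
- *Pop $\beta$ from $z_i$*: replace $z_i$ by $3z_i-2\beta$. This is permitted only if the result is in $[0,1]$, and then we say that $\beta$ is *on top* of $z_i$.
- *Test*: change no register. This is permitted only if $L(z)+sL'(z)\le0$, where $L,L'$ are given linear forms.

A *run* is a sequence of permitted instructions executed from some state and some register values. Several instructions may be permitted at once. If none is, the run is *blocked*.

At most one bit is on top of a register, and pushing and popping undo each other. Thus a register works as a stack, whatever its initial value. Symbols of a finite alphabet are stored as blocks of bits of fixed length, and an attempt to read an invalid block blocks the run.

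In the next three lemmas, $C\subset(1,\infty)$ is closed in $\mathbb R$. We call $C$ *effective* if $(0,\infty)\setminus C$ is c.e. open.

**LEMMA 2.2.** *There is a machine $\mathcal M$ with six registers and a state $q_0$ such that, for $s>0$:*

(a) *if $s\in C$, there is an infinite run from $q_0$ for all initial register values;*

(b) *if $s\notin C$, there is $N$ such that no run from $q_0$ has $N$ steps.*

*If $C$ is effective, $\mathcal M$ can be chosen rational.*

*Proof.* The registers $z_5,z_6$ simulate the tape of a Turing machine. End markers are pushed on them first, so their initial values are never read. All discrete calculations below take place on this tape.

Put $u=(z_1+z_2)/2$ and $v=(z_3+z_4)/2$. Pushing $\beta_k,\dots,\beta_1$ on $z_1$ and $\beta'_k,\dots,\beta'_1$ on $z_2$ gives

$$u\in\sum_{i\le k}(\beta_i+\beta_i')3^{-i}+[0,3^{-k}].$$

The same applies to $v$. Hence the machine can make $u>0$ and place $v/u$ in any given rational open subinterval of $(0,\infty)$.

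For positive rationals $r$ and $\varepsilon$, to *check $s\le r$ with tolerance $\varepsilon$* means to arrange $r<v/u<r+\varepsilon$ and then test $su-v\le0$. The check succeeds if $s\le r$ and blocks if $s\ge r+\varepsilon$. The inequality $s\ge r$ is checked symmetrically.

Suppose that $C$ is effective. Write $(0,\infty)\setminus C=\bigcup_j(a_j,b_j)$ for a computable sequence of rationals $0<a_j<b_j$. The machine works in rounds $i=1,2,\dots$. In round $i$, for each $j\le i$, it chooses one of the inequalities $s\le a_j$, $s\ge b_j$ and checks it with tolerance $1/i$.

For arbitrary $C$, let $(a_j,b_j)$ be a computable list of all intervals with positive rational endpoints. Put $\chi_j=1$ if $(a_j,b_j)$ misses $C$, and $\chi_j=0$ otherwise. Let

$$\alpha=1+2\sum_{j\ge1}\chi_j3^{-j}.$$

Inequalities for $\alpha$ are checked like those for $s$, with $\alpha$ as a coefficient in the tests. In round $i$ the machine guesses $\chi_1,\dots,\chi_i$ and forms the corresponding partial sum $\alpha_i$. It checks $\alpha_i\le\alpha\le\alpha_i+3^{-i}$ with tolerance $3^{-i}$. The intervals belonging to different guesses are at least $3^{-i}$ apart, so exactly the correct guess succeeds. The machine then proceeds as before with those $j\le i$ for which $\chi_j=1$.

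In both cases every round is finite, and all rounds can be completed if and only if $s\in C$. This proves (a).

For a finite sequence of instructions, the initial values from which it can be executed form a compact set. By König's lemma and compactness, arbitrarily long runs from $q_0$ would therefore give an infinite one. This proves (b). ∎

Local convergence concerns all starting points near the solution, so we must remove the dependence on the initial state.

**LEMMA 2.3.** *There is a machine $\mathcal M'$ with ten registers such that, for $s>0$, it has an infinite run from some state and some register values if and only if $s\in C$. If $C$ is effective, $\mathcal M'$ can be chosen rational.*

*Proof.* Add to $\mathcal M$ a history stack, a return stack and two counters $B_0,B_1$. The *count* of a counter is the number, possibly infinite, of ones that can be popped from it in succession. The current state of $\mathcal M$ is kept in the finite control of $\mathcal M'$. We use four operations, each of bounded length.

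- NEW pushes the current state of $\mathcal M$ on the history stack and replaces that state by $q_0$.
- STEP executes an instruction of $\mathcal M$ and pushes its name on the history stack.
- UNDO pops a name from the history stack and reverses that instruction.
- END pops a state from the history stack and makes it current.

For $i\in\{0,1\}$ and $i'=1-i$, define the procedure $P_i$ as follows.

1. If 0 is on top of $B_i$, return. Otherwise pop 1 from $B_i$, push 0 on $B_{i'}$, and do NEW.
2. While 1 is on top of $B_i$: move it to $B_{i'}$, do STEP, and call $P_{i'}$.
3. While 1 is on top of $B_{i'}$: move it to $B_i$, do UNDO, and call $P_{i'}$.
4. Do END, pop 0 from $B_{i'}$, push 1 on $B_i$, and return.

A loop is left when 0 is on top, and the run is blocked if neither bit is. A call pushes one bit on the return stack, recording the loop it came from. A return from $P_{i'}$ pops one bit and resumes $P_i$ at the head of the indicated loop. This defines $\mathcal M'$.

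The *count of a call* of $P_i$ is the count of $B_i$ at entry. If it is a finite number $c$, all calls in lines 2 and 3 have smaller counts. Induction on $c$ gives the following facts.

- The call either blocks, or returns with all registers and the state of $\mathcal M$ restored.
- If it returns and $c\ge1$, line 2 has executed $c-1$ steps of a run of $\mathcal M$ from $q_0$.
- If $s\in C$ and the $c$ ones are followed by 0, the choices can be made so that it returns. Here we use Lemma 2.2(a).

A call with infinite count makes only calls with finite counts, each followed by 0. So it either blocks or executes an infinite run of $\mathcal M$ from $q_0$ in line 2. If $s\in C$, the latter can be arranged. Calling $P_0$ with $B_0=1$ then gives an infinite run of $\mathcal M'$.

Now let $s\notin C$, take $N$ from Lemma 2.2(b), and suppose that $\mathcal M'$ has an infinite run. Every call made during this run has count at most $N$ and returns with everything restored, since otherwise it would block. Erase these calls from the run. What remains is the execution of the initial procedure and of the procedures resumed after it by returns.

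Consider one of these procedures, say $P_i$. Each pass of line 2 increases the count of $B_{i'}$ before making a call, so that loop ends. If the head of line 3 is reached with $B_{i'}$ of count $c\ge1$, the next call has count $c-1$. Hence $c\le N+1$, and that loop ends too. So each of these procedures returns, and there are infinitely many such returns.

Let $c_k$ be the count of the returning procedure's own counter at the $k$th of these returns. The resumed procedure reaches line 3 with a count $c\ge c_k$, so $c_k\le N+1$. It moves $c$ ones to its own counter and adds another in line 4. Therefore $c_{k+1}\ge c_k+1$ for all $k$, a contradiction. ∎

**LEMMA 2.4.** *There are conewise linear maps $g:\mathbb R^{1+d}\to\mathbb R^d$ and $V:\mathbb R^{1+2d}\to[0,\infty)$, with $V$ 1-Lipschitz, such that $s>0$ belongs to $C$ if and only if some sequence in $[0,1]^d$ satisfies*

$$\xi_{k+1}=[g(1,\xi_k)]_1,\qquad V(1,\xi_k,s\xi_k)=0\qquad(k\ge0).\tag{2.1}$$

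*One can require either that $d=11$ or that $g$ be 2-Lipschitz. If $C$ is effective, both maps can be chosen rational.*

*Proof.* Number the instructions of $\mathcal M'$ by $\iota=0,\dots,p-1$. The intervals $I_\iota=[\iota/p,(2\iota+1)/(2p)]$ are disjoint. Write $\xi=(z,c)\in[0,1]^{10}\times[0,1]$. The coordinate $c$ will list the future instructions.

Let $X_\iota$ consist of those $\xi$ for which

- $2pc-2\iota\in I_{\iota'}$ for some instruction $\iota'$ that starts in the state where $\iota$ ends;
- if $\iota$ is a pop, it is permitted at $z$.

The sets $X_\iota$ are finite unions of closed rational boxes. They are disjoint, because $c\in I_\iota$ on $X_\iota$. We discard the empty ones. Let $K_\iota=\{(t,t\xi):t\ge0,\ \xi\in X_\iota\}$.

Let $g_\iota$ be the linear map for which $g_\iota(1,\xi)$ applies $\iota$ to $z$ and replaces $c$ by $2pc-2\iota$. Then $g_\iota(1,X_\iota)\subset[0,1]^{11}$. Define, componentwise,

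$$g=\min_\iota\bigl(g_\iota+\Lambda\operatorname{dist}(\cdot,K_\iota)\bigr).$$

Distinct cones $K_\iota$ meet only at 0. So for a large integer $\Lambda$ we have $g=g_\iota$ on each $K_\iota$.

Let $L_\iota,L'_\iota$ be the forms tested by $\iota$, regarded as functions of $\xi$. They are zero if $\iota$ is not a test. Let $V$ be the distance to

$$\bigcup_\iota\{(t,\xi,\eta):(t,\xi)\in K_\iota,\ L_\iota(\xi)+L_\iota'(\eta)\le0\}.$$

A sequence satisfying (2.1) has $\xi_k\in X_{\iota_k}$ for unique $\iota_k$, and these instructions form an infinite run. Conversely, an infinite run $(\iota_k)$ gives such a sequence, with $c_k=\sum_{i\ge0}2\iota_{k+i}(2p)^{-i-1}$. By Lemma 2.3, this settles the case $d=11$.

To lower the Lipschitz constant, choose $m$ with $2^m\ge\operatorname{Lip}g$. For $\xi=(\xi^1,\dots,\xi^m)\in\mathbb R^{11m}$ put

$$\tilde g(t,\xi)=\bigl(2^{1-m}g(t,\xi^m),\,2\xi^1,\dots,2\xi^{m-1}\bigr),\qquad \tilde V(t,\xi,\eta)=V(t,\xi^m,\eta^m).$$

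Then $\tilde g$ is 2-Lipschitz. If $(\xi_k)$ satisfies (2.1) for $\tilde g,\tilde V$, then $(\xi^m_{km})$ satisfies it for $g,V$. Conversely, if $(\zeta_k)$ satisfies it for $g,V$, the starting point $\xi_0^i=2^{i-m}\zeta_0$ gives a solution for $\tilde g,\tilde V$ with $\xi_k^m=\zeta_{\lfloor k/m\rfloor}$. ∎

We study problem (1.1) in $\mathbb R^n$ under the following assumptions.

- **(H1)** $f(x)=Ax$ is linear, and the graph of $G$ is a finite union of closed convex polyhedral cones.
- **(H2)** For every real $h$, the map $R_h=(hA+G)^{-1}$ is single-valued and Lipschitz on $\mathbb R^n$.

Then $x^*=0$ is the only solution, and (1.2) reads

$$y_{k+1}=J_h(y_k),\qquad J_h(y)=R_h((h-1)Ay).$$

The *convergence set* of the problem consists of those $h$ for which $y_k\to0$ from every starting point near 0. Since $J_h$ is positively homogeneous, this is the same as convergence from every starting point.

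## 3. Convergence analysis

We can now state the classification.

**THEOREM 3.1.** *A set $H\subset\mathbb R$ is the convergence set of a problem satisfying* (H1)–(H2) *if and only if it is open and contains 1. It is the convergence set of a rational such problem if and only if it is c.e. open and contains 1. In both cases one can take $f(x)=x$ and arrange that:*

(i) *for $h\in H$, every sequence* (1.2) *reaches 0 in finitely many steps;*

(ii) *for $h\notin H$, there are starting points arbitrarily close to 0 for which $\|y_k\|\to\infty$.*

*In addition, one can require either that $n=150$, or that $(f+G)^{-1}$ be $M$-Lipschitz, where $M>0$ is any given number with $[1-2/M,\,1+2/M]\subset H$.*

The last assertion is optimal up to a factor 4. Indeed, if $f(x)=x$, then $y_{k+1}=R_1((h-1)(y_k-y_{k+1}))$. So if $R_1$ is $M$-Lipschitz, the method converges whenever $|h-1|<1/(2M)$.

The construction is contained in the following proposition.

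**PROPOSITION 3.2.** *Let $C,d,g,V$ be as in Lemma 2.4. There is a conewise linear map $\Psi$ on $\mathbb R^{6d+9}$ such that $I+s\Psi$ has a conewise linear inverse for every real $s$. The equation*

$$y'=\Psi(s(y-y'))\tag{3.1}$$

*has a unique solution $y'$ for each $y$. For $s\notin C$, all orbits of $y\mapsto y'$ reach 0. For $s\in C$, some orbit satisfies $\|y_k\|\ge s^k$ for all $k$. The map $\Psi$ is rational if $g$ and $V$ are, and 2-Lipschitz if $g$ is.*

*Proof. Step 1: definition.* For $u=(t,e,\xi)\in\mathbb R^{2+d}$ and $\eta\in\mathbb R^d$, put

$$T(u,\eta)=\bigl(t-e,\ e+V(t,\xi,\eta),\ g(t,\xi)\bigr).$$

Here $t$ is the unit of length, and $e$ accumulates violations of (2.1).

A point $w\in\mathbb R^{6d+9}$ consists of three blocks $(a_j,u_j,r_j)$, $j\in\mathbb Z/3\mathbb Z$, where $a_j\in\mathbb R$, $u_j=(t_j,e_j,\xi_j)$ and $r_j\in\mathbb R^d$. Put

$$\gamma_j(w)=\bigl(\min(a_j,t_j)-a_{j-1}^+\bigr)^+,$$

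and define the coordinates of $\Psi(w)$ by

$$a_{j+1}(\Psi(w))=\gamma_j(w),\qquad u_{j+1}(\Psi(w))=[T(u_j,-r_j)]_{\gamma_j(w)},\qquad r_j(\Psi(w))=\xi_j^+.$$

The assertions on rationality and on the Lipschitz constant follow from these formulas.

If $\gamma_j>0$, then $a_j>a_{j-1}$. So at every point at least one $\gamma_j$ vanishes, and $\Psi$ takes its values in

$$\mathcal Y=\{y\ge0:\ \text{each coordinate of }u_j\text{ is at most }a_j,\ \text{and }a_0a_1a_2=0\}.$$

*Step 2: invertibility.* Cover the space by finitely many full-dimensional polyhedral cones on which $\Psi$ and all $\gamma_j$ are linear. On each cone some $\gamma_j$ vanishes identically, and by symmetry we may suppose it is $\gamma_0$. Then the components $(a_1,u_1)$ of $\Psi$ vanish there. Group the coordinates in the order

$$(a_1,u_1),\quad r_1,\quad(a_2,t_2,a_0),\quad(e_2,\xi_2),\quad r_2,\quad u_0,\quad r_0.$$

The matrix $B$ of $\Psi$ is then block lower triangular. All its diagonal blocks vanish except the third, which has the form

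$$\begin{pmatrix}0&0&-\beta_1\\0&0&-\beta_2\\ \beta_3&\beta_4&0\end{pmatrix},\qquad\beta_i\ge0.$$

The signs hold because $\gamma_1$ is nonincreasing in $a_0$, while $\gamma_2$ is nondecreasing in $a_2$ and $t_2$. Thus

$$\det(I+sB)=1+s^2(\beta_1\beta_3+\beta_2\beta_4)\ge1,$$

and Lemma 2.1 applies. With $w=s(y-y')$, equation (3.1) becomes $y'=\Psi(w)$, $w+s\Psi(w)=sy$. It therefore has exactly one solution, and this solution lies in $\mathcal Y$. From now on we may assume $y\in\mathcal Y$.

*Step 3: the recursion.* If $s\le0$, then $sy\le0$ and $\Psi(sy)=0$, so $y'=0$.

Let $s>0$, and number the blocks so that $a_0=0$. Plain letters now denote coordinates of $y$, and primed letters those of $y'$. Put $w=s(y-y')$.

Since $a_0(w)=-sa_0'\le0$, we have $\gamma_0(w)=0$. Hence $a_1'=0$ and $u_1'=0$. It follows that

$$a_1(w)=sa_1,\quad u_1(w)=su_1,\quad r_1'=s\xi_1,\quad -r_1(w)=s(s\xi_1-r_1),\quad\gamma_1(w)=st_1.$$

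Using also $a_2(w)\le sa_2$ and $\xi_2(w)\le s\xi_2$, we obtain

$$a_2'=st_1,\qquad u_2'=s[T(u_1,s\xi_1-r_1)]_{t_1},\qquad a_0'\le s(a_2-a_1)^+,\qquad 0\le r_2'\le s\xi_2.$$

As $a_1'=0$, the calculation can be repeated with all indices advanced by one.

Let $(a^k,u^k,r^k)$, with $u^k=(t^k,e^k,\xi^k)$, be block $k+1$ of $s^{-k}y_k$. Let $b^k$ be the coordinate $a_{k+2}$ of $s^{-k}y_k$. Then

$$
\begin{aligned}
a^{k+1}&=t^k, & t^{k+1}&=(t^k-e^k)^+,\\
e^{k+1}&=\min\{e^k+V(t^k,\xi^k,s\xi^k-r^k),\,t^k\},\quad & \xi^{k+1}&=[g(t^k,\xi^k)]_{t^k},\\
b^{k+1}&\le(b^k-a^k)^+, & r^{k+1}&=0\ \text{ if }b^k=0.
\end{aligned}\tag{3.2}
$$

*Step 4: the case $s\in C$.* Take a sequence $(\xi_k)$ satisfying (2.1). Start with $a^0=t^0=1$ and $\xi^0=\xi_0$, and with all other coordinates zero. By (3.2), for every $k$ we have $b^k=e^k=0$, $r^k=0$, $\xi^k=\xi_k$ and $t^k=1$. Hence $\|y_k\|\ge s^k$.

*Step 5: the case $s>0$, $s\notin C$.* Suppose that $t^k>0$ for all $k$. Then $e^k<t^k$, so $(e^k)$ is nondecreasing, and $\sum_ke^k\le t^0$. Thus $e^k=0$ and $t^k=t^0$ for all $k$, and every value of $V$ in (3.2) is zero.

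Since $a^k\ge t^0>0$, we have $b^k=0$, and then $r^k=0$, for all large $k$. A tail of $(\xi^k/t^0)$ therefore satisfies (2.1). This contradicts $s\notin C$.

So $t^k=0$ for some $k$, and at least two of the coordinates $a_j$ of $y_{k+1}$ vanish. Start again from this point, numbering the blocks so that $a_0=a_2=0$. Now $b^k=0$ throughout. By the same argument $t^k$ again reaches 0, and at the next step all $a_j$ and $u_j$ vanish. At such a point $y$ we have $\Psi(sy)=0$, so the following iterate is 0. ∎

*Proof of Theorem 3.1. Necessity.* Since $J_1=0$, the convergence set $H$ contains 1. Let $M_h$ be a Lipschitz constant of $R_h$. The identity

$$R_{h'}(v)=R_h\bigl(v-(h'-h)AR_{h'}(v)\bigr)$$

shows that, for $|h'-h|M_h\|A\|\le1/2$,

$$\|R_{h'}(v)-R_h(v)\|\le2M_h^2\|A\|\,|h'-h|\,\|v\|.$$

Hence $J_h(y)$ is jointly continuous in $(h,y)$.

Let $H_k$ be the set of $h$ such that every unit vector $y$ satisfies $\|J_h^j(y)\|<1/2$ for some $j\le k$. By compactness of the unit sphere, $H_k$ is open and $H\subset\bigcup_kH_k$. Homogeneity and the Lipschitz property of $J_h$ give $H_k\subset H$. So $H$ is open.

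For rational data, the inclusion of a given rational interval in $H_k$ is a first-order sentence about the real field. It is decidable by Tarski's theorem [14]. Listing these intervals for all $k$ shows that $H$ is c.e. open.

*Sufficiency.* Choose a rational $\delta>0$ with $[1-\delta,1+\delta]\subset H$. If $M$ is prescribed, choose $\delta\ge2/M$. The sets

$$C_\pm=\{s>0:1\pm\delta s\notin H\}$$

are closed in $\mathbb R$ and contained in $(1,\infty)$. They are effective if $H$ is c.e. open. Take the corresponding maps $\Psi_\pm$ from Proposition 3.2 and put

$$\Psi(w_1,w_2)=\bigl(\Psi_+(w_1/\delta),\ \Psi_-(-w_2/\delta)\bigr),\qquad f(x)=x,\qquad G(x)=\Psi^{-1}(x)-x.$$

The graph of $G$ is the set of pairs $(\Psi(w),w-\Psi(w))$, so (H1) holds. By Proposition 3.2, the map $I+(h-1)\Psi$ has a conewise linear inverse. Since

$$R_h=\Psi\circ(I+(h-1)\Psi)^{-1},$$

(H2) holds as well.

A step of (1.2) is the equation $y'=\Psi((h-1)(y-y'))$. It splits into (3.1) for $\Psi_+$ with $s=(h-1)/\delta$, and (3.1) for $\Psi_-$ with $s=(1-h)/\delta$. Proposition 3.2 and homogeneity now give (i) and (ii).

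Finally, $d=11$ gives $n=150$. The other choice in Lemma 2.4 makes $(f+G)^{-1}=\Psi$ Lipschitz with constant $2/\delta\le M$. ∎

**COROLLARY 3.3.** *Each of the following holds for some problem in $\mathbb R^{150}$ with $f(x)=x$ that satisfies* (H1)–(H2).

(a) *The data are rational, and no algorithm decides for which integers $h$ the method* (1.2) *converges locally.*

(b) *The data are rational, the method converges locally for every rational $h$, and the convergence set has Lebesgue measure less than a given $\varepsilon>0$.*

(c) *The steps $\lambda>0$ for which the proximal point method $y_{k+1}=(I+\lambda(f+G))^{-1}(y_k)$ converges locally form a given open set $U\subset(0,\infty)$ containing a half-line.*

*Proof.* For (a), let $W\subset\mathbb N$ be computably enumerable and undecidable, and take $H=\mathbb R\setminus\{k+2:k\in\mathbb N\setminus W\}$. For (b), cover the rationals by a computable sequence of open rational intervals of total length less than $\varepsilon$. For (c), take $H=(-\infty,1]\cup\{1+1/\lambda:\lambda\in U\}$. ∎

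We turn to the constant in (1.3) for a single value of $h$. Here regularity is required only at that value, as in [2].

**THEOREM 3.4.** *Fix rationals $h\ne1$ and $\varepsilon>0$. Consider the rational problems, in all dimensions, that satisfy* (H1) *with $f(x)=x$ and for which $R_h$ is single-valued on $\mathbb R^n$ with a Lipschitz constant satisfying $M_h|1-h|\le1+\varepsilon$. No algorithm decides for which of these problems* (1.2) *converges locally.*

*Proof.* Given an integer $i$, let $J$ be the iteration map $J_i$ of the problem in Corollary 3.3(a). Its graph and a Lipschitz bound can be computed from $i$. Put $\theta=1+\varepsilon$, choose $m$ with $\theta^m\ge\operatorname{Lip}J$, and let

$$S(y^1,\dots,y^m)=\bigl(\theta^{1-m}J(y^m),\ \theta y^1,\dots,\theta y^{m-1}\bigr).$$

Then $S$ is $\theta$-Lipschitz, and $S^m$ applies $J$ to every component.

For $G(x)=(h-1)S^{-1}(x)-hx$ we have $R_h(v)=S(v/(h-1))$. So this problem belongs to the stated class, and its iteration map is $S$. All orbits of $S$ tend to 0 exactly when all orbits of $J$ do. The latter property of $i$ is undecidable. ∎

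**REMARK 3.5.** The same convergence sets occur with single-valued $G$ in twice the dimension. With $\Psi$ as in the proof of Theorem 3.1, take

$$f(y,w)=(0,y),\qquad G(y,w)=(y-\Psi(w),\,w-y).$$

Then $hf+G$ is a bi-Lipschitz homeomorphism for every $h$, and (1.2) becomes $y'=\Psi(w')$, $w'=(h-1)(y-y')$.

**REMARK 3.6.** For $h\notin H$, divergence is proved only from specially chosen starting points. We do not know the best constant, between $1/2$ and $2$, in the last assertion of Theorem 3.1. Nor do we know whether arbitrary open sets containing 1 can occur when $G$ is monotone.
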